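\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\bpi}{\bm{\pi}}
\newcommand{\Pp}{\mathbb{P}_{\bpi}}
\newcommand{\Ep}{\mathbb{E}_{\bpi}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ind}{\bm{1}}

\title{Error exponents and sample complexity of non-backtracking random walks on hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random walks allow one to estimate properties of a large hypergraph from local queries.
Nakajima, Kodakari, and Aida gave a strong law of large numbers for the non-backtracking higher-order random walk and left its convergence speed and sample complexity open.
We address both questions.
First, we show that, on every connected hypergraph and for every sample size, this walk satisfies the Chernoff bound of the higher-order random walk, with no loss in the exponent or the prefactor.
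Second, we determine the worst-case gain from avoiding backtracking when the degrees are at most $\Delta$.
The error exponent grows by a factor of at least $\Delta/(\Delta-1)$ for hyperedge properties, and by at least $\log\frac{\Delta-1}{\Delta-2}\big/\log\frac{\Delta}{\Delta-1}$ for node and edge properties of graphs.
Both factors are best possible, and node properties of general hypergraphs admit no factor larger than one.
Third, we replace the strong law by an exponential bound that holds for every seed and every function, provided that the connected hypergraph is not a cycle.
This bound gives the sample complexity of the estimators in terms of the spectral gap of the higher-order random walk.
\end{abstract}

{\flushleft{{\bf Keywords:} Hypergraphs, non-backtracking random walk, sampling, estimation, Chernoff bound, large deviations, sample complexity}}

\section{Introduction}

Many networks are too large to download, or can be reached only through an interface that returns the neighbors of a queried item.
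Random walks are a standard tool in this setting, because re-weighting the visited nodes gives consistent estimators of network properties \cite{salganik,gjoka}.
The same need arises for hypergraphs, which describe interactions in groups of any size \cite{battiston}.

Nakajima, Kodakari, and Aida \cite{nka} studied two walks that sample nodes and hyperedges with one query of each kind per step: the higher-order random walk (HO-RW) and a non-backtracking variant that they introduced (NB-HO-RW).
Their main theorem \cite[Theorem 2]{nka} is a strong law of large numbers for NB-HO-RW.
It gives no rate and does not compare the two walks.
They observed smaller errors for NB-HO-RW on most of their data sets, and they posed its convergence speed and sample complexity as open questions.

The closest theoretical results concern the asymptotic variance.
Neal \cite{neal} proved that avoiding backtracking never increases it, and Lee, Xu, and Eun \cite{lee} applied this to graph sampling.
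The ordering extends to chains that alternate between two reversible kernels \cite{maire,andrieu}, a class that contains both hypergraph walks.
The asymptotic variance, however, does not bound the probability of an error at a given sample size.
Mixing rates have been compared on regular and biregular graphs \cite{alon,kempton}.
Large deviation rates have been compared for a different way of breaking reversibility, namely adding a circulation to a continuous-time process \cite{reybellet,bierkens}.

For reversible chains, sharp finite-sample bounds follow from the spectral theorem \cite{gillman,lezaud,leon}.
NB-HO-RW is not reversible.
The general bounds for such chains \cite{paulin,huang} require a spectral quantity of the non-reversible chain itself and lose constant factors in the exponent.
They therefore cannot show that NB-HO-RW is as accurate as HO-RW.

We make three contributions.
First, we bound the exponential moments of NB-HO-RW, at every sample size, by the exact exponential growth rate for HO-RW (Theorem~\ref{thm:main}).
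This extends the variance ordering to deviations of all sizes, and to our knowledge it is new even for graphs.
Second, we find the optimal factors by which the error exponent improves (Theorems~\ref{thm:main} and \ref{thm:sharp}), and we characterize the cases with no gain in the growth rate (Theorem~\ref{thm:equal}).
Third, we give a finite-sample form of the strong law and bound the sample complexity of the estimators (Theorems~\ref{thm:slln} and \ref{thm:est}).
Along the way we correct \cite[Theorem 2]{nka}, which asserts that the chain is irreducible and aperiodic on every connected hypergraph.
Cycles must be excluded, and aperiodicity can fail but is not needed.

\section{Methods}

\subsection{Hypergraph}

Let $H$ be a finite hypergraph with node set $V$ and hyperedge set $E$.
Node $i$ has degree $d_i\ge1$, and hyperedge $\alpha$ has size $s_\alpha\ge2$.
Unless stated otherwise, $H$ is connected.
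We fix an integer $\Delta\ge2$ such that $d_i\le\Delta$ for all $i$.
We call $H$ a \emph{graph} if all sizes equal two, and a \emph{cycle} if all sizes and all degrees equal two.

Let $\cE=\{(i,\alpha): i\in\alpha\}$, let $D=|\cE|$, and let $\bpi$ be the uniform distribution on $\cE$.
For real functions on $\cE$, we write $\bpi(u)$ for the mean, $\langle u,v\rangle=\bpi(uv)$, and $\|u\|=\langle u,u\rangle^{1/2}$.
The pairs that share a node form a \emph{node block}, and those that share a hyperedge form a \emph{hyperedge block}.
A \emph{node function} is constant on each node block, and a \emph{hyperedge function} is constant on each hyperedge block.
We identify a function with the corresponding diagonal matrix.
For a matrix $M$ and a function $u\ge0$, we put $M[u]=u^{1/2}Mu^{1/2}$.

\subsection{Sampling of nodes and hyperedges}

\subsubsection{Problem definition}

A walk produces alternating nodes and hyperedges $X_1,Y_1,X_2,Y_2,\ldots$ with $X_k,X_{k+1}\in Y_k$.
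We put $Z_k=(X_k,Y_k)$ and $Z'_k=(X_{k+1},Y_k)$.
Given $r$ and a function $g$ on $\cE$, we want to bound the probability that $r^{-1}\sum_{k=1}^r g(Z_k)$ is far from $\bpi(g)$.

\subsubsection{Existing random walks}

Both walks draw $X_{k+1}$ uniformly from $Y_k\setminus\{X_k\}$.
HO-RW then draws $Y_{k+1}$ uniformly from the hyperedges containing $X_{k+1}$.
NB-HO-RW excludes $Y_k$ from this draw, unless $X_{k+1}$ has degree one.

As in Refs.~\cite{neal,andrieu}, we treat the two halves of a step separately.
For $d\ge2$, let $K_d$ be the $d\times d$ matrix with zero diagonal and all other entries $1/(d-1)$, and let $K_1=(1)$.
Let $A$ act as $K_{s_\alpha}$ on the block of each hyperedge $\alpha$, let $B$ act as $K_{d_i}$ on the block of each node $i$, and let $B_0$ average over each node block.
These matrices are symmetric and stochastic.
The move from $Z_k$ to $Z'_k$ follows $A$.
The move from $Z'_k$ to $Z_{k+1}$ follows $B$ for NB-HO-RW and $B_0$ for HO-RW.
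In particular, $\bpi$ is stationary for both walks.
The symbols $\mathbb P$ and $\mathbb E$ refer to NB-HO-RW, and the subscript $\bpi$ means that $Z_1$ has distribution $\bpi$.

The nodes visited by HO-RW form an irreducible reversible chain.
Its transition operator $T$ is the restriction of $B_0A$ to node functions.
We denote its second largest eigenvalue by $\lambda$ and its spectral gap by $\gamma=1-\lambda\in(0,2]$.

\subsubsection{Exponential moments}

We decompose $\sum_{k=1}^r g(Z_k)=S_r(g)+R_r(g)$, where
\begin{align*}
S_r(g)=\frac12\sum_{k=1}^r\bigl(g(Z_k)+g(Z'_k)\bigr),\qquad
R_r(g)=\frac12\sum_{k=1}^r\bigl(g(Z_k)-g(Z'_k)\bigr).
\end{align*}
For a hyperedge function, $R_r(g)=0$.
For a node function, $R_r(g)=(g(X_1)-g(X_{r+1}))/2$.
Thus $S_r$ governs all the estimators of Ref.~\cite{nka}.
For node functions $p$ and $q$, the Markov property gives
\begin{align}
\Ep\bigl[p(X_1)\,e^{S_r(g)}\,q(X_{r+1})\bigr]=\bigl\langle p,\,(A[e^g]B)^{r-1}A[e^g]\,q\bigr\rangle .
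\label{eq:fk}
\end{align}
Let $\Lambda(g)$ and $\Lambda_0(g)$ be the logarithms of the spectral radii of $A[e^g]B$ and $A[e^g]B_0$, respectively.
Since $Bq=q$ and the matrices are nonnegative, $r^{-1}\log\Ep e^{S_r(g)}\to\Lambda(g)$.
For HO-RW, the right-hand side of Eq.~\eqref{eq:fk} becomes $\langle p,T_g^rq\rangle$, where $T_g$ is the restriction of $B_0A[e^g]$ to node functions.
The operator $T_g$ is self-adjoint and irreducible with nonnegative entries, and its Perron root is $e^{\Lambda_0(g)}$.

We define the \emph{error exponents} of the two walks as
\begin{align*}
J(g)=\sup_{\theta\ge0}\{-\Lambda(\theta g)\},\qquad J_0(g)=\sup_{\theta\ge0}\{-\Lambda_0(\theta g)\}.
\end{align*}
If $\Lambda_0(\theta g)\to\infty$ as $\theta\to\infty$, the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{dembo} shows that the event $\{S_r(g)\ge0\}$ has probability $e^{-rJ_0(g)+o(r)}$ under HO-RW.
Hence $J_0$ is the true rate for HO-RW and not merely a bound on it.

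\subsection{Estimation of node and hyperedge properties}

\subsubsection{Comparison with HO-RW}

We use the constants
\begin{align*}
c_1=\frac{\Delta}{\Delta-1},\qquad
c_2=c_2(\Delta)=\frac{\log\frac{\Delta-1}{\Delta-2}}{\log\frac{\Delta}{\Delta-1}}\quad(\Delta\ge3).
\end{align*}
For example, $c_2(3)\approx1.71$ and $c_2(4)\approx1.41$.
For $u\in(0,\infty)^d$, let $\bar u$ be its mean and let $\rho(u)$ be the spectral radius of $\operatorname{diag}(u)K_d$.
This is also the operator norm of the symmetric matrix $K_d[u]$.
The next two lemmas are proved in Appendices~\ref{app:local} and \ref{app:split}.

\begin{lemma}\label{lem:local}
Let $u\in(0,\infty)^d$ with $d\le\Delta$ in parts (iii) and (iv).
\begin{enumerate}
\item[(i)] If $d\ge2$, then $\rho(u)$ is the unique $t>0$ with $\sum_a u_a/((d-1)t+u_a)=1$, and $\rho(u)\le1$ if and only if $\sum_a u_a/(d-1+u_a)\le1$.
\item[(ii)] The function $\rho$ is nondecreasing, positively homogeneous, and concave. Moreover, $\rho(u)\le\bar u$, with equality if and only if $u$ is constant.
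\item[(iii)] If $\bar u=1$, then $c_1/u-c_1+1$ is positive and $\rho\bigl(1/(c_1/u-c_1+1)\bigr)\le1$.
\item[(iv)] If $\bar u=1$ and $\Delta\ge3$, then $\rho(u^{c_2})\le1$. Moreover, $c_1<c_2<(\Delta-1)/(\Delta-2)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:split}
Suppose that $\Lambda_0(g)=0$, and let $\phi>0$ be the Perron vector of $T_g$.
Put $\eta=(A[e^g]\phi)/\phi$ and $\zeta=e^g/\eta$.
Then $\eta$ has mean one on every node block, and $\rho(\zeta)=1$ on every hyperedge block.
\end{lemma}

These lemmas imply our main theorem.

\begin{theorem}\label{thm:main}
Let $H$ be connected.
For every $r\ge1$ and all nonnegative node functions $p$ and $q$,
\begin{align}
\Ep\bigl[p(X_1)\,e^{cS_r(g)}\,q(X_{r+1})\bigr]\le C\,\|p\|\,\|q\|\,e^{cr\Lambda_0(g)}
\label{eq:main}
\end{align}
in each of the following cases:
\begin{enumerate}
\item[(a)] $g$ is any function on $\cE$, and $(c,C)=(1,1)$;
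\item[(b)] $g$ is a hyperedge function, and $(c,C)=(c_1,8)$;
\item[(c)] $H$ is a graph, $\Delta\ge3$, $g$ is any function on $\cE$, and $(c,C)=(c_2,3)$.
\end{enumerate}
In each case, $\Lambda(cg)\le c\Lambda_0(g)$, $J(g)\ge cJ_0(g)$, and
\begin{align}
\Pp\bigl(S_r(g)\ge0\bigr)\le C\,e^{-crJ_0(g)}\qquad\text{for every }r\ge1.
\label{eq:chernoff}
\end{align}
\end{theorem}

\begin{proof}
Adding a constant to $g$ multiplies both sides of Eq.~\eqref{eq:main} by the same factor, so we assume $\Lambda_0(g)=0$.
Let $w=e^g$, and take $\eta$ and $\zeta$ from Lemma~\ref{lem:split}.
Note that $\eta\le\Delta$ and $\|\eta^{1/2}p\|=\|p\|$.

Call a pair of positive functions $(\xi,\omega)$ a \emph{splitting} of $w^c$ if $\xi\omega=w^c$, $\rho(\xi)\le1$ on every node block, and $\rho(\omega)\le1$ on every hyperedge block.
For a splitting, $A[\omega]$ and $B[\xi]$ are self-adjoint contractions, and $A[w^c]=\xi^{1/2}A[\omega]\xi^{1/2}$.
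By Eq.~\eqref{eq:fk}, the left-hand side of Eq.~\eqref{eq:main} equals
\begin{align}
\bigl\langle \xi^{1/2}p,\ (A[\omega]B[\xi])^{r-1}A[\omega]\,\xi^{1/2}q\bigr\rangle\le\|\xi^{1/2}p\|\,\|\xi^{1/2}q\|.
\label{eq:contract}
\end{align}

(a) By Lemma~\ref{lem:local}(ii), $(\eta,\zeta)$ is a splitting of $w$. Equation~\eqref{eq:contract} gives the claim.

(c) On a block of size two, $\rho(u)=\sqrt{u_1u_2}$, so $\rho(\zeta^c)=1$ on every hyperedge block.
By Lemma~\ref{lem:local}(iv), $(\eta^c,\zeta^c)$ is a splitting of $w^c$.
The claim follows from Eq.~\eqref{eq:contract}, because $\eta^c\le\Delta^{1/(\Delta-2)}\eta\le3\eta$.

(b) Put $\xi=1/(c/\eta-c+1)$ and $\omega=w^c/\xi$.
Lemma~\ref{lem:local}(iii) gives $\xi>0$ and $\rho(\xi)\le1$ on every node block.
On a hyperedge block, $w$ is constant, so $\rho(1/\eta)=1/w$.
Since $1/\eta=c^{-1}(1/\xi)+(1-c^{-1})$, the concavity of $\rho$ and Bernoulli's inequality give
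\begin{align*}
\rho(1/\xi)\le c/w-c+1\le w^{-c}.
\end{align*}
Hence $(\xi,\omega)$ is a splitting of $w^c$.

It remains to control the two ends of the walk, because $\xi$ may be large.
From $\zeta\ge w/\Delta$ and $\rho(\zeta)=1$, we get $w\le\Delta$, and thus $w^{c-1}\le\Delta^{1/(\Delta-1)}\le2$.
For $r=1$, part (a) gives $\langle p,w^cAq\rangle\le2\langle p,wAq\rangle\le2\|p\|\|q\|$.
For $r\ge2$, the left-hand side of Eq.~\eqref{eq:contract} is at most $\|A[\omega]\xi^{1/2}p\|\,\|A[\omega]\xi^{1/2}q\|$.
Because $w$ commutes with $A$,
\begin{align*}
A[\omega]\xi^{1/2}p=(\omega w^c)^{1/2}Ap,\qquad A[\zeta]\eta^{1/2}p=(\zeta w)^{1/2}Ap .
\end{align*}
Moreover, $\omega w^c\le cw^{2c}/\eta=cw^{2c-2}\zeta w\le8\zeta w$.
Therefore $\|A[\omega]\xi^{1/2}p\|^2\le8\|A[\zeta]\eta^{1/2}p\|^2\le8\|p\|^2$, and the same holds for $q$.
This proves Eq.~\eqref{eq:main}.

Finally, take $p=q=1$ and replace $g$ by $\theta g$ with $\theta\ge0$.
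Letting $r\to\infty$ gives the bounds on $\Lambda$ and $J$, and Markov's inequality gives Eq.~\eqref{eq:chernoff}.
\end{proof}

Splitting each weight between a node and a hyperedge is in the spirit of the Schur test and of the weighted incidence matrices of Lu and Man \cite{luman}.
The point here is that the Perron vector of one walk supplies a splitting for the other.

For HO-RW, the analogue of (a) is an equality when $p=q=\phi$.
Part (a) thus says that the weighted $r$-step kernel of NB-HO-RW never has a larger norm than that of HO-RW.
A walk seeded at node $i$ corresponds to $p=(D/d_i)\ind_{\{i\}}$, which has norm $\sqrt{D/d_i}$.
Expanding (a) to second order at $g=0$ shows that $\operatorname{Var}_{\bpi}S_r(g)\le r\sigma_0^2(g)$ for every $r$, where $\sigma_0^2(g)$ is the asymptotic variance for HO-RW.
The known variance ordering is the limit $r\to\infty$.

\subsubsection{Strong law of large numbers}

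We now treat $\sum_k g(Z_k)$ for an arbitrary function and an arbitrary start.
Put $C_0=22000$; we have not tried to optimize the constants in this subsection or the next.
Lemmas~\ref{lem:bern}, \ref{lem:anti}, and \ref{lem:seed} are proved in Appendices~\ref{app:bern}, \ref{app:anti}, and \ref{app:seed}.

\begin{lemma}\label{lem:bern}
Suppose that $\bpi(g)=0$, $|g|\le M$, and $\bpi(g^2)\le\sigma^2$, with $M,\sigma>0$.
For $0\le x\le2\sigma^2/M$,
\begin{align*}
\Pp\bigl(S_r(g)\ge rx\bigr)\le e^{-\gamma rx^2/(16\sigma^2)}.
\end{align*}
\end{lemma}

\begin{lemma}\label{lem:anti}
Suppose that $H$ is not a cycle. For $g:\cE\to[0,1]$ and $0<\varepsilon\le1$,
\begin{align*}
\Pp\bigl(|R_r(g)|\ge r\varepsilon/2\bigr)\le4e^{-\gamma r\varepsilon^2/C_0}.
\end{align*}
\end{lemma}

Write $G_r(g)=\sum_{k=1}^rg(Z_k)$.
Apply Lemma~\ref{lem:bern} to $\pm(g-\bpi(g))$ with $M=1$, $\sigma^2=1/4$, and $x=\varepsilon/2$.
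Under the assumptions of Lemma~\ref{lem:anti}, we obtain
\begin{align}
\Pp\bigl(|G_r(g)/r-\bpi(g)|\ge\varepsilon\bigr)\le6e^{-\gamma r\varepsilon^2/C_0}.
\label{eq:stat}
\end{align}
The next lemma removes the stationary start.
It does not require the walk to mix.

\begin{lemma}\label{lem:seed}
Suppose that $H$ is not a cycle and that $\max g-\min g\le M$.
For every distribution of $Z_1$, every $x\in\mathbb R$, and every $y\ge0$,
\begin{align*}
\mathbb P\bigl(G_r(g)\ge x+My\bigr)\le2\,\Pp\bigl(G_r(g)\ge x\bigr)+6De^{-\gamma y/(4C_0)}.
\end{align*}
\end{lemma}

\begin{theorem}\label{thm:slln}
Let $H$ be connected and not a cycle.
For every distribution of $Z_1$, every $g:\cE\to[0,1]$, every $r\ge1$, and every $0<\varepsilon\le1$,
\begin{align*}
\mathbb P\left(\left|\frac1r\sum_{k=1}^rg(X_k,Y_k)-\bpi(g)\right|\ge\varepsilon\right)\le12e^{-\gamma r\varepsilon^2/(4C_0)}+12De^{-\gamma r\varepsilon/(8C_0)}.
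\end{align*}
In particular, the chain $(Z_k)$ is irreducible, and $G_r(g)/r\to\bpi(g)$ almost surely for every real function $g$.
If $H$ is a cycle or is disconnected, then the chain is reducible and this convergence fails for some $g$.
\end{theorem}

\begin{proof}
For each of $h=g$ and $h=1-g$, apply Lemma~\ref{lem:seed} with $M=1$, $x=r(\bpi(h)+\varepsilon/2)$, and $y=r\varepsilon/2$.
Add the two bounds and use Eq.~\eqref{eq:stat} with $\varepsilon/2$.
The resulting bound is summable in $r$, so the Borel--Cantelli lemma gives almost sure convergence.
Applied to the indicator of a state, this shows that every state is reached from every start.

On a cycle, the walk never changes direction, so it visits only half of $\cE$.
On a disconnected hypergraph, it stays in one component.
In both cases the indicator of the unvisited states violates the convergence.
\end{proof}

For graphs of minimum degree two, the irreducibility criterion is known; see, e.g., Ref.~\cite{glover}.
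The chain is periodic on every bipartite graph, and Theorem~\ref{thm:slln} includes this case.

\subsubsection{Node and hyperedge properties}

Let $V'\subseteq V$ be nonempty, let $f:V\to[0,1]$, and let $\mu=|V'|^{-1}\sum_{i\in V'}f(i)$.
The estimator of $\mu$ in Ref.~\cite{nka} is
\begin{align*}
\hat\mu_r=\frac{\sum_{k=1}^r\ind_{V'}(X_k)f(X_k)/d_{X_k}}{\sum_{k=1}^r\ind_{V'}(X_k)/d_{X_k}} .
\end{align*}
Put $\kappa=D/|V'|$ and $g_\varepsilon(i)=\ind_{V'}(i)(f(i)-\mu-\varepsilon)/d_i$.
For a hyperedge property, replace $V'$, $X_k$, and $d_i$ by a set $E'\subseteq E$, $Y_k$, and $s_\alpha$ throughout.
When $V'=V$ or $E'=E$, the number $\kappa$ is the average degree or the average size.
We count a zero denominator as an error in both directions.
With this convention,
\begin{align*}
\{\hat\mu_r\ge\mu+\varepsilon\}=\{G_r(g_\varepsilon)\ge0\},
\end{align*}
and underestimation is handled by replacing $f$ with $1-f$.

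For a hyperedge property, Theorem~\ref{thm:main} gives directly
\begin{align*}
\Pp(\hat\mu_r\ge\mu+\varepsilon)\le\min\bigl\{e^{-rJ_0(g_\varepsilon)},\ 8e^{-c_1rJ_0(g_\varepsilon)}\bigr\}.
\end{align*}
For a node function $g$, part (a) with $r-1$ steps and $p=q=e^{g/2}$ gives
\begin{align}
\Ep e^{G_r(g)}\le\bpi(e^g)\,e^{(r-1)\Lambda_0(g)},
\label{eq:node}
\end{align}
which is trivially true also for $r=1$.
Equation~\eqref{eq:node} is the inequality from which spectral Chernoff bounds for reversible chains are derived.

As an example, put $\lambda_+=\max(\lambda,0)$ and $\chi=(1+\lambda_+)/(1-\lambda_+)$.
Le\'on and Perron \cite[Theorem 1 and Remarks 2 and 3]{leon} proved that, for a stationary finite irreducible reversible chain with second largest eigenvalue $\lambda$, the average of $r$ values of a function $f$ with values in $[0,1]$ exceeds its mean by $\varepsilon$ or more with probability at most $e^{-2r\varepsilon^2/\chi}$.
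Integrating this tail for HO-RW bounds the exponential moment of $\theta G_r(f-\bpi(f))$ by $1+\theta\sqrt{2\chi r}\,e^{r\chi\theta^2/8}$ for $\theta\ge0$.
Hence $\Lambda_0(\theta(f-\bpi(f)))\le\chi\theta^2/8$.
Hoeffding's lemma bounds the factor $\bpi(e^{\theta(f-\bpi(f))})$ in Eq.~\eqref{eq:node} by $e^{\theta^2/8}\le e^{\chi\theta^2/8}$.
Their inequality therefore holds unchanged for NB-HO-RW:
\begin{align*}
\Pp\left(\frac1r\sum_{k=1}^rf(X_k)\ge\bpi(f)+\varepsilon\right)\le e^{-2r\varepsilon^2/\chi}.
\end{align*}
On a graph, part (c) improves the exponent to $\Pp(S_r(f)\ge r(\bpi(f)+\varepsilon))\le3e^{-2c_2r\varepsilon^2/\chi}$.

We next bound the sample complexity from an arbitrary seed.

\begin{theorem}\label{thm:est}
Let $H$ be connected and not a cycle.
For a node or hyperedge property as above, every distribution of $Z_1$, and $0<\varepsilon\le1$,
\begin{align*}
\mathbb P(|\hat\mu_r-\mu|\ge\varepsilon)\le4e^{-\gamma r\varepsilon^2/(256\kappa)}+12De^{-\gamma r\varepsilon/(32C_0\kappa)}.
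\end{align*}
Hence, for $0<\delta<1$, the error is less than $\varepsilon$ with probability at least $1-\delta$ after
\begin{align*}
r=O\left(\frac\kappa\gamma\left(\frac{\log(2/\delta)}{\varepsilon^2}+\frac{\log D}{\varepsilon}\right)\right)
\end{align*}
steps, where the implied constant is absolute.
\end{theorem}

\begin{proof}
We may assume $r\varepsilon\ge4\kappa$, since the bound otherwise exceeds one.
We have $\bpi(g_\varepsilon)=-\varepsilon/\kappa$ and $\bpi(g_\varepsilon^2)\le4/\kappa$, and the values of $g_\varepsilon$ lie in an interval of length two.
Put $h=g_\varepsilon+\varepsilon/\kappa$.
Then $\bpi(h)=0$, $|h|\le2$, $\bpi(h^2)\le4/\kappa$, and $|R_r(h)|\le1$.

Overestimation means $G_r(h)\ge r\varepsilon/\kappa$.
Take $M=2$, $x=r\varepsilon/(2\kappa)+1$, and $y=r\varepsilon/(8\kappa)$ in Lemma~\ref{lem:seed}, so that $x+My\le r\varepsilon/\kappa$.
The probability of overestimation is then at most
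\begin{align*}
2\,\Pp\bigl(S_r(h)\ge r\varepsilon/(2\kappa)\bigr)+6De^{-\gamma r\varepsilon/(32C_0\kappa)}.
\end{align*}
By Lemma~\ref{lem:bern} with $\sigma^2=4/\kappa$, the first term is at most $2e^{-\gamma r\varepsilon^2/(256\kappa)}$.
The same bound holds for $1-f$.
\end{proof}

For node averages on graphs, the leading term has the form of the query lower bound of Chierichetti and Haddadan \cite{chierichetti}, with $1/\gamma$ in place of the mixing time.

\section{Results}

\subsection{Hypergraphs that attain the bounds}

The factors $c$ in Theorem~\ref{thm:main} cannot be increased, whatever the prefactor $C$.

\begin{theorem}\label{thm:sharp}
Consider connected hypergraphs with degrees at most $\Delta$ and functions $g$ with $0<J_0(g)<\infty$.
The infimum of $J(g)/J_0(g)$ equals
\begin{enumerate}
\item[(a)] $1$ over node functions, for every $\Delta\ge2$;
\item[(b)] $c_1$ over hyperedge functions, for every $\Delta\ge2$;
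\item[(c)] $c_2$ over node functions on graphs, for every $\Delta\ge3$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} gives the lower bounds.
In each example below, $-g$ is the indicator of a subpopulation, so $\{S_r(g)\ge0\}$ is the event that the walk misses it.
As $\theta\to\infty$, the matrix $A[e^{\theta g}]$ decreases to $A[\ind_{\{g=0\}}]$.
By the continuity of the spectral radius, $J(g)$ and $J_0(g)$ are the exponential decay rates of the probability of this event.

(a) Let $V=\mathbb Z_\Delta\times\{1,2,3\}$, with hyperedges $\{(x,1),(y,2),(x+y,3)\}$ for $x,y\in\mathbb Z_\Delta$.
This hypergraph is connected, and all its degrees equal $\Delta$.
Under both walks, the second coordinate of $X_k$ is a Markov chain with transition matrix $K_3$.
For the subpopulation $\mathbb Z_\Delta\times\{1\}$, we get $J=J_0=\log2$.

(b) Take $m>\Delta$ hyperedges.
For each set of $\Delta$ of them, create $N$ nodes that belong to exactly those hyperedges.
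Each hyperedge has size $s=N\binom{m-1}{\Delta-1}$, and any two share $t=s(\Delta-1)/(m-1)$ nodes.
Let the subpopulation be a single hyperedge $\alpha$.
Given any past with $Y_k\ne\alpha$, the node $X_{k+1}$ lies in $\alpha$ with probability between $(t-1)/(s-1)$ and $t/(s-1)$.
From such a node, HO-RW chooses $\alpha$ with probability $1/\Delta$, and NB-HO-RW does so with probability $1/(\Delta-1)$.
As $N\to\infty$, therefore,
\begin{align*}
J_0\to-\log\left(1-\frac{\Delta-1}{\Delta(m-1)}\right),\qquad J\to-\log\left(1-\frac1{m-1}\right).
\end{align*}
The ratio of these limits tends to $c_1$ as $m\to\infty$.

(c) Take the complete graph on $\Delta+1$ nodes, and let the subpopulation be one node.
At each step, HO-RW continues to avoid this node with probability $(\Delta-1)/\Delta$.
At each step after the first, NB-HO-RW does so with probability $(\Delta-2)/(\Delta-1)$.
Hence $J/J_0=c_2$.
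\end{proof}

\subsection{Cases without a gain}

Example (a) is exceptional in the following sense.

\begin{theorem}\label{thm:equal}
Let $H$ be connected and not a cycle.
Then $\Lambda(g)<\Lambda_0(g)$ unless $A[e^g]$ has an eigenvector that is a positive node function, in which case $\Lambda(g)=\Lambda_0(g)$.
\end{theorem}

\begin{proof}
Such an eigenvector is fixed by $B$ and $B_0$.
It is therefore a positive eigenvector of both $A[e^g]B$ and $A[e^g]B_0$ with the same eigenvalue, so $\Lambda(g)=\Lambda_0(g)$.

Conversely, suppose that $\Lambda(g)=\Lambda_0(g)$, and normalize both to zero.
Take $\phi$, $\eta$, and $\zeta$ from Lemma~\ref{lem:split}.
The matrix $A[\zeta]B[\eta]=\eta^{-1/2}A[e^g]B\eta^{1/2}$ has spectral radius one and is irreducible by Theorem~\ref{thm:slln}.
It thus fixes a positive vector $x$, and $\|x\|\le\|B[\eta]x\|$.
Since $x$ is nonzero on every node block and $\rho(\eta)\le1$ there, we must have $\rho(\eta)=1$ on every node block.
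Lemma~\ref{lem:local}(ii) gives $\eta\equiv1$, that is, $A[e^g]\phi=\phi$.
\end{proof}

\section{Conclusions}

We strengthened the strong law for NB-HO-RW to finite-sample bounds.
The walk inherits the Chernoff bounds of HO-RW at the same query cost.
It improves their exponents by the optimal factors $c_1$ for hyperedge properties and $c_2$ on graphs.
Its sample complexity is controlled by the spectral gap of HO-RW from any seed, even when the walk is periodic.

The results have two limitations.
First, we compare the operator norms of the weighted kernels and the error exponents.
We do not claim that the two error probabilities are ordered at each fixed $r$.
Second, the guaranteed factors tend to one as $\Delta$ grows.
Theorem~\ref{thm:sharp} shows that this is unavoidable for a bound that depends only on $\Delta$.
Since empirical hypergraphs have a few nodes of very large degree and many of small degree, it would be useful to bound the gain in terms of the whole degree distribution.

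\appendix

\section{Proof of Lemma \ref{lem:local}}\label{app:local}

(i) As $t$ runs over $(0,\infty)$, the sum decreases strictly from $d$ to $0$.
Let $t$ be the point at which it equals one, and let $x_a$ be the $a$th summand.
Then $u_a(K_dx)_a=u_a(1-x_a)/(d-1)=tx_a$.
A positive eigenvector of a nonnegative matrix belongs to its spectral radius, so $t=\rho(u)$.

(ii) The case $d=1$ is trivial, and monotonicity and homogeneity are clear.
For $d\ge2$, the set $\{\rho\ge1\}$ is convex by (i), because $x\mapsto x/(d-1+x)$ is concave.
The vector $(u+v)/(\rho(u)+\rho(v))$ is a convex combination of $u/\rho(u)$ and $v/\rho(v)$.
Hence $\rho(u+v)\ge\rho(u)+\rho(v)$, and $\rho$ is concave.
At $t=\bar u$, Jensen's inequality shows that the sum in (i) is at most one, with equality only for constant $u$.

(iii) The case $d=1$ is trivial.
For $d\ge2$, write $c=c_1$.
Positivity follows from $u_a<d\le\Delta=c/(c-1)$.
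Put $\xi_a=1/(c/u_a-c+1)$ and $\beta=1-(d-1)(c-1)\ge0$.
By Jensen's inequality,
\begin{align*}
\sum_a\frac{\xi_a}{d-1+\xi_a}=\sum_a\frac{u_a}{(d-1)c+\beta u_a}\le\frac{d}{(d-1)c+\beta}=1.
\end{align*}

(iv) Put $\ell(d)=\log\frac d{d-1}=\int_0^1(d-t)^{-1}\,dt$, so that $c_2(d)=\ell(d-1)/\ell(d)$ for $d\ge3$.
Comparing the integrands gives
\begin{align}
\frac d{d-1}<c_2(d)<\frac{d-1}{d-2}.
\label{eq:c2}
\end{align}
The Cauchy--Schwarz inequality gives $\ell(d-1)\ell(d+1)\ge\ell(d)^2$, so $c_2(d)$ is nonincreasing in $d$.

For $d\le2$, we have $\rho(u^{c})=(\prod_au_a)^{c/d}\le1$ for every $c>0$.
Now let $d\ge3$.
If $vK_dx=\rho(v)x$ with $x>0$ and $0<t\le1$, then Jensen's inequality gives $v^tK_dx^t\le\rho(v)^tx^t$, and hence $\rho(v^t)\le\rho(v)^t$.
Since $c_2(\Delta)\le c_2(d)$, it suffices to treat the exponent $c=c_2(d)$.

Put $F(x)=x^c/(d-1+x^c)$.
By (i), we must show that $\sum_aF(u_a)\le1$ on the simplex $\{u\ge0,\ \sum_au_a=d\}$.
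The derivative $F''(x)$ has the sign of $(c-1)(d-1)-(c+1)x^c$.
Thus $F$ is strictly convex on $[0,x_0]$ and strictly concave on $[x_0,\infty)$, where $x_0^c=(c-1)(d-1)/(c+1)$.
Equation~\eqref{eq:c2} gives $x_0<1$.
Let $u$ maximize the sum on the simplex.

First, suppose that one coordinate of $u$ is zero.
The other $d-1$ coordinates have mean $z=d/(d-1)$.
By the definition of $c$, we have $z^c=(d-1)/(d-2)$, so $F(z)=1/(d-1)$.
The tangent line to $F$ at $z$ lies above $F$ on $[x_0,\infty)$.
Its value at zero is
\begin{align*}
F(z)-zF'(z)=F(z)\left(1-c\,\frac{d-2}{d-1}\right)\ge0=F(0).
\end{align*}
By convexity, it also lies above $F$ on $[0,x_0]$.
Hence $\sum_aF(u_a)\le(d-1)F(z)=1$.

Second, suppose that all coordinates are positive.
By strict convexity, at most one of them lies in $(0,x_0)$.
By strict concavity, those in $[x_0,\infty)$ are equal.
Up to order, $u=(x,y,\ldots,y)$ with $0<x\le1$ and $y=(d-x)/(d-1)$.
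The inequality $F(x)+(d-1)F(y)\le1$ is equivalent to $y^c(d-2+x^c)\le d-1$, that is, to
\begin{align*}
h(x):=c\log\frac{d-x}{d-1}+\log\frac{d-2+x^c}{d-1}\le0.
\end{align*}
We have $h(1)=0$, and $h(0)=0$ by the definition of $c$.
The derivative $h'(x)$ has the sign of $k(x)=dx^{c-1}-2x^c-(d-2)$.
Here $k(0)<0$ and $k(1)=0$, and $k'(x)=x^{c-2}(d(c-1)-2cx)$ changes sign at most once, from positive to negative.
Hence $\{x\in[0,1]:k(x)\ge0\}$ is an interval $[x_1,1]$.
The function $h$ decreases on $[0,x_1]$ and is nondecreasing on $[x_1,1]$, so $h\le0$ on $[0,1]$.
\qed

\section{Proof of Lemma \ref{lem:split}}\label{app:split}

Both $\eta$ and $\zeta$ are positive.
Since $\phi$ is a node function, $B_0\eta=(B_0A[e^g]\phi)/\phi=1$.
Next, put $x=e^{g/2}\phi$.
Then $Ax=e^{-g/2}A[e^g]\phi=e^{-g/2}\eta\phi$, and so $\zeta Ax=x$.
On each hyperedge block, $x$ is thus a positive eigenvector of $\zeta A$ with eigenvalue one.
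\qed

\section{Proof of Lemma \ref{lem:bern}}\label{app:bern}

We use a standard perturbation estimate for the Perron root, in the style of Refs.~\cite{gillman,lezaud}.
Put $\theta=\gamma x/(8\sigma^2)$, so that $\theta M\le\gamma/4\le1/2$.
Under $\Pp$, let $h=\theta S_1(g)$ and $u=e^h-1$.
Then $\Ep h=0$, $\Ep h^2\le\theta^2\sigma^2$, and $|h|\le\gamma/4$.
For $|h|\le1/2$, we have $|u|\le1.3|h|$ and $h\le u\le h+0.6h^2$.

Let $\phi$ be a node function with $\|\phi\|=1$.
Write $\phi=\bpi(\phi)+\psi$ and $y=\|\psi\|$.
Then $\langle\phi,T\phi\rangle\le1-\gamma y^2$, and the Cauchy--Schwarz inequality gives
\begin{align*}
\langle\phi,T_{\theta g}\phi\rangle
&=\langle\phi,T\phi\rangle+\Ep[u\,\phi(X_1)\phi(X_2)]\\
&\le1-\gamma y^2+\Ep u+2(\Ep u^2)^{1/2}y+(\max|u|)\,y^2\\
&\le1+0.6\,\theta^2\sigma^2+2.6\,\theta\sigma y-0.675\,\gamma y^2\\
&\le1+\left(0.6+\frac{2.51}\gamma\right)\theta^2\sigma^2\le1+\frac{4\theta^2\sigma^2}\gamma .
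\end{align*}
Hence $\Lambda_0(\theta g)\le4\theta^2\sigma^2/\gamma$, and
\begin{align*}
J_0(g-x)\ge\theta x-4\theta^2\sigma^2/\gamma=\gamma x^2/(16\sigma^2).
\end{align*}
Theorem~\ref{thm:main}(a) completes the proof.
\qed

\section{Proof of Lemma \ref{lem:anti}}\label{app:anti}

We write $R_r(g)$ as a sum of a forward and a backward martingale, following the idea of Lyons and Zheng \cite{lyons}.
Subtracting a constant does not change $R_r(g)$, so we assume $|g|\le1/2$.

Consider the bipartite graph with vertex classes $V$ and $E$ and edge set $\cE$.
It is connected and has a vertex whose degree is not two.
Its edges therefore partition into \emph{threads}: paths $x_0,x_1,\ldots,x_l$ whose inner vertices have degree two and whose ends, which may coincide, do not.
Let $L$ be the largest number of edges in a thread.

First, we decompose $g$.
On a thread with consecutive edges $z_1,\ldots,z_l$, put $t_0=0$ and $t_j=g(z_j)-t_{j-1}$.
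Let $z_j$ give the share $t_{j-1}$ to $x_{j-1}$ and the share $t_j$ to $x_j$.
Let $g_A(z)$ and $g_B(z)$ be the shares that $z$ gives to its hyperedge and to its node.
Then $g=g_A+g_B$ and $|g_A|,|g_B|\le L/2$.
Moreover, $g_A$ is constant on hyperedge blocks of size two, and $g_B$ is constant on node blocks of size two.

For $d\ge3$, the matrix $I+K_d$ has the inverse
\begin{align*}
\frac{d-1}{d-2}\left(I-\frac{\ind\ind^\top}{2d-2}\right),
\end{align*}
whose absolute row sums equal $(3d-4)/(2d-4)\le5/2$.
For $d\le2$, the matrix $I+K_d$ doubles constant vectors.
Hence $g_A=(I+A)u$ and $g_B=(I+B)v$ for some functions with $|u|,|v|\le5L/4$.

Second, we define
\begin{align*}
F&=\sum_{k=1}^r\Bigl\{\bigl[Au(Z_k)-u(Z'_k)\bigr]+\bigl[v(Z_{k+1})-Bv(Z'_k)\bigr]\Bigr\},\\
F^*&=\sum_{k=1}^r\Bigl\{\bigl[u(Z_k)-Au(Z'_k)\bigr]+\bigl[Bv(Z_{k+1})-v(Z'_k)\bigr]\Bigr\}.
\end{align*}
Then $F+F^*=2R_r(g)+g_B(Z_{r+1})-g_B(Z_1)$.
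The $2r$ brackets in $F$ are martingale differences along the sequence $Z_1,Z'_1,\ldots,Z_{r+1}$.
Since $A$ and $B$ are symmetric, under $\Pp$ the reversed sequence is a Markov chain that alternates between $B$ and $A$.
The brackets in $F^*$ are martingale differences along this reversed sequence.
Conditionally on the preceding states, each bracket lies in an interval of length $5L/2$.
By the Azuma--Hoeffding inequality, each of $|F|$ and $|F^*|$ is at least $x$ with probability at most $2e^{-4x^2/(25rL^2)}$.

If $r\varepsilon\ge2L$ and $|R_r(g)|\ge r\varepsilon/2$, then $|F|$ or $|F^*|$ is at least $r\varepsilon/4$.
Therefore
\begin{align*}
\Pp\bigl(|R_r(g)|\ge r\varepsilon/2\bigr)\le4e^{-r\varepsilon^2/(100L^2)}.
\end{align*}
This also holds when $r\varepsilon<2L$, because the right-hand side then exceeds one.

Third, we show that $\gamma L^2\le220$, which completes the proof.
For $L\le9$, this follows from $\gamma\le2$.
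For $L\ge10$, the inner vertices of a longest thread include $N\ge(L-2)/2\ge4$ nodes $i_1,\ldots,i_N$ of degree two, with consecutive ones forming a hyperedge of size two.
Put $\vartheta=2\pi/(N-1)$.
Let $\phi(i_j)=\sin((j-1)\vartheta)$, and let $\phi=0$ on all other nodes.
Then $\phi\ne0$, $\bpi(\phi)=0$, and $T\phi=(\cos\vartheta)\phi$ wherever $\phi$ is nonzero.
Hence $\gamma\le1-\cos\vartheta\le2\pi^2/(N-1)^2$.
Since $N-1\ge0.3L$, the claim follows.
\qed

\section{Proof of Lemma \ref{lem:seed}}\label{app:seed}

Put $b=\Pp(G_r(g)\ge x)$, and let
\begin{align*}
\mathcal G=\{z\in\cE:\ \mathbb P(G_r(g)\ge x\mid Z_1=z)\le2b\}.
\end{align*}
Markov's inequality gives $\bpi(\mathcal G)\ge1/2$.
Let $\tau$ be the first $k$ with $Z_k\in\mathcal G$, and let $t=\lfloor y\rfloor+1$.
Every distribution on $\cE$ is at most $D\bpi$.
Equation~\eqref{eq:stat}, applied to $\ind_{\mathcal G}$ with $\varepsilon=1/2$, therefore gives
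\begin{align*}
\mathbb P(\tau>t)\le D\,\Pp(\tau>t)\le6De^{-\gamma y/(4C_0)}.
\end{align*}
If $\tau\le t$, then $G_r(g)$ and $\sum_{k=\tau}^{\tau+r-1}g(Z_k)$ differ by at most $M(\tau-1)\le My$.
By the strong Markov property, the probability that $\tau\le t$ and the latter sum is at least $x$ is at most $2b$.
\qed

\end{document}
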